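# The Price of Ignoring Stragglers in Asynchronous Policy Gradient Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rennala NIGT (Tyurin, Spiridonov and Rudenko, 2025) does not need to know the speeds of its agents, and its time bound is unaffected by stragglers. With $m$ fast agents the bound is $\varepsilon^{-2}+\varepsilon^{-7/2}/m$, while the accompanying lower bound has $\varepsilon^{-3/2}$ as its first term. We show that $\varepsilon^{-2}$ cannot be improved when the underlying timing assumption is taken as stated. That assumption only bounds the duration of a trajectory from above, so the duration may depend on the outcome. In the same black-box model, if the fast agents are hidden among $n\ge 2m$ agents, the optimal computation time is $\Theta(\varepsilon^{-2}\ln(n/m)+\varepsilon^{-7/2}/m)$. For general speeds, an exponential formula replaces the familiar harmonic mean. The lower bound covers all randomized methods. Since Rennala NIGT itself can fail under such timings, we match it with a new method, Vetted NIGT.

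## 1 Introduction

Distributed reinforcement learning (RL) systems often keep the first trajectories to finish and cancel the rest. This rule requires no knowledge of the hardware and never waits for a straggler. In RL, however, the time spent on a trajectory depends on what happens in it. A late trajectory may come from a slow agent, or it may contain the rare event that determines the gradient.

We ask how much time a method must spend to tell these two explanations apart.

### 1.1 Related Work

**Parallel and asynchronous optimization.** Tyurin and Richtárik (2023) introduced first-to-finish aggregation in Rennala SGD and proved that its harmonic-mean time complexity is optimal for fixed computation times. Recent extensions cover variance reduction (Tovmasyan et al., 2026) and non-Euclidean geometry (Sokolov et al., 2026).

**Durations that depend on the sample.** The bias of parallel simulation under a deadline is classical, as is the remedy of waiting for runs in progress (Glynn and Heidelberger, 1991). Yang et al. (2026) report the same selection effect in RL for language models. Mishchenko et al. (2022) and Dahan et al. (2026) give convergence rates under data-dependent delays and bounded stochastic gradients. Awerbuch et al. (1996) use exponential weights to commit to a workstation of unknown availability, and our trust weights descend from their idea.

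**The current state of the art in asynchronous RL.** Tyurin et al. (2025), henceforth TSR, combine Rennala's rule with NIGT (Cutkosky and Mehta, 2020; Fatkhullin et al., 2023). They prove a black-box lower bound for zero-respecting methods and leave the gap in Table 1 open. Exact gradients allow $O(\varepsilon^{-7/4})$ steps (Li and Lin, 2022), so no noiseless construction can close this gap from below. Importance sampling reduces the number of trajectories (Paczolay et al., 2024), but it lies outside the black-box model.

### 1.2 Contributions

i) We prove a lower bound for every profile of speeds and every randomized method that is not told which agent has which speed (Theorem 5.1).

ii) We design Vetted NIGT, which needs no information about the speeds (Theorem 4.1). The two bounds match up to constants in the two regimes of Corollary 5.2. One of them is the parameter regime of TSR with half of the agents being stragglers.

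iii) We show that the factor $\ln n$ appears already in a one-parameter Markov decision process (MDP), even for methods that observe whole trajectories (Theorem 5.3).

**Table 1.** Computation time when $m$ agents need at most $h$ seconds per trajectory and $n-m\ge m$ agents have no bound. Problem constants are omitted.

| Result | Time | Scope |
|---|---|---|
| Rennala NIGT (TSR) | $h\big(\varepsilon^{-2}+\varepsilon^{-7/2}/m\big)$ | durations independent of outcomes |
| Lower bound (TSR) | $h\big(\varepsilon^{-3/2}+\varepsilon^{-7/2}/m\big)$ | zero-respecting methods |
| Vetted NIGT (**new**) | $h\big(\varepsilon^{-2}\ln\frac nm+\varepsilon^{-7/2}/m\big)$ | all timings, unknown speeds |
| Lower bound (**new**) | $h\big(\varepsilon^{-2}\ln\frac nm+\varepsilon^{-7/2}/m\big)$ | all methods, unknown speeds |

The new cost requires both unknown speeds and outcome-dependent durations. We make no claim about the gap when either is absent, or about the optimal communication term.

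## 2 Problem Formulation and Preliminaries

We maximize $J:\mathbb R^d\to\mathbb R$ from the starting point $0$, where $d$ is arbitrary. All $n$ agents share one environment. A *job* at $\theta$ draws a fresh independent seed $\xi$ and returns $g(\theta,\xi)$.

### 2.1 Assumptions

**Assumption 2.1.** We have $\sup J-J(0)\le\Delta$. The gradient of $J$ is $L_g$-Lipschitz and its Hessian is $L_h$-Lipschitz, where $L_h=\infty$ means no condition. For every $\theta$, the vector $g(\theta,\xi)$ has variance at most $\sigma^2$ and mean within $\varepsilon/100$ of $\nabla J(\theta)$.

By Proposition 2.3 of TSR, this holds for policy gradients truncated at horizon $\tilde O(1/(1-\gamma))$. Our lower bounds use unbiased gradients. Put

$$S=\frac{\sigma^2}{\varepsilon^2},\qquad T=\frac{L_g\Delta}{\varepsilon^2},\qquad K=\min\Big\{T,\frac{\sqrt{L_h}\,\Delta}{\varepsilon^{3/2}}\Big\}.$$

Throughout, $S$ and $K$ exceed a sufficiently large universal constant.

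### 2.2 Computation and Communication Times

Each agent runs one job at a time. A method may start and cancel jobs freely, taking finitely many actions in finite time. It sees a result when the job finishes. A broadcast or aggregation takes at most $\kappa$ seconds, for a known $\kappa>0$. In the lower bounds, communication is free.

A *timing* assigns a duration in $(0,\infty]$ to each job when it starts. It may be randomized and may depend on the agent, the job's seed and the past.

A *profile* is a list $0<h_1\le\dots\le h_n\le\infty$ with $h_1<\infty$. A timing *obeys* $h$ if, for some fixed permutation $\chi$, every job of agent $i$ lasts at most $h_{\chi(i)}$. This is Assumption 2.5 of TSR with the order of the agents hidden. A *straggler* is an agent with bound $\infty$. It may still finish some jobs quickly.

**Definition 2.2.** A method with output $\hat\theta$ is *valid* if
$$\mathbb E\big[\|\nabla J(\hat\theta)\|\,\mathbf 1\{\text{the method stops}\}\big]\le\varepsilon$$
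for every problem satisfying Assumption 2.1 and every timing. It *guarantees time $t$ for $h$* if it almost surely stops by time $t$ on every such problem, under every timing that obeys $h$.

These are the two properties that TSR state in their Theorems 4.1 and 4.2. Their proof treats the first trajectories to finish as i.i.d. This is correct when durations are independent of outcomes, but it can fail otherwise.

**Example 2.3.** Let every transition take one second. With probability $\frac12+\frac14\sin\theta$, the first action leads to one more step, which pays reward $1$. Otherwise the episode ends with no reward. Then $J'(0)=\gamma/4$.

At $\theta=0$, at least $n/4$ agents return a zero gradient after one second, except with probability $e^{-n/8}$. Suppose the batch sizes are at most $n/4$. Then Rennala NIGT stays at $0$ for $N$ iterations with probability at least $1-Ne^{-n/8}$.

## 3 New Method: Vetted NIGT

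The method gives each agent a *quota* $b_i$ and a *trust* $w_i$. When too much weighted work goes missing, it discards the current epoch and transfers trust from the agents that failed to those that delivered. Set

$$C=160^2,\quad D=\lceil T/K\rceil,\quad M=\lceil CS/D\rceil,\quad \alpha=\frac{\varepsilon}{8L_g},\quad P=\lceil 32K\rceil,\quad N_{\rm ab}=4K+3\log_2n .$$

**Algorithm 1 (Vetted NIGT).** Set $\theta=0$. At the start of phase $j=1,2,\dots$, set $\tau=2^j\kappa$, $q=4^{-\lceil\log_2j\rceil}$, and $w_i=1$, $b_i=M$ for all $i$. Repeat the following while $\sum_ib_i\ge M$ and at most $N_{\rm ab}$ epochs of this phase have aborted.

1. Let $W$ be the largest $x>0$ with $\phi(x):=\sum_ib_i\min\{w_i/x,1\}=M$. Set $a_i=\min\{w_i/W,1\}$.
2. Run one epoch (Algorithm 2), which updates the quotas.
3. If it aborted as *censored*, set $w_i\leftarrow w_i+Wa_ib_i/M$ for all $i$.
4. If it aborted for either reason, halve $q$. If it completed, *keep* it with probability $q$, and then set $q\leftarrow\min\{1,2q\}$. Keeping an epoch sets $\theta\leftarrow\theta_{D+1}$.
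5. Once $P$ epochs have been kept over all phases, choose one of them uniformly and return a uniformly chosen point among its $\theta_1,\dots,\theta_D$.

**Algorithm 2 (Epoch).** Set $\theta_0=\theta_1=\theta$. For $k=1,\dots,D$:

1. Broadcast $\tilde\theta_k=k\theta_k-(k-1)\theta_{k-1}$.
2. Agent $i$ runs jobs at $\tilde\theta_k$ back to back. It starts a job only if it has started fewer than $b_i$ and less than $\tau$ seconds have passed. A job still running after $2\tau$ seconds is cancelled, and its agent is *lost*.
3. For a lost agent, set $b_i=0$ and $G_i=0$. For every other agent, let $b_i$ be the number of jobs just run and $G_i$ the sum of their results. Put $V_k=\sum_ia_ib_i$.
4. If the agents lost during this epoch have $\sum a_i>1$, abort as *censored*. Otherwise, if $V_k<M/2$, abort as *thin*.
5. Set $g_k=\sum_ia_iG_i/V_k$, $d_k=\frac1k\sum_{l\le k}g_l$ and $\theta_{k+1}=\theta_k+\alpha d_k/\|d_k\|$, with $0/\|0\|=0$.

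The function $\phi$ is continuous, nonincreasing and tends to zero, and $\phi(1)=\sum_ib_i$. Hence $W$ exists and $W\ge1$.

Each step aggregates one weighted vector sum and one integer per agent. Steps 1 and 5 of Algorithm 2 are implicit gradient transport (Arnold et al., 2019), normalized as in NIGT. The random choice of kept epochs prevents a timing from selecting unusual noise by forcing many aborts.

## 4 Time Complexity

For $t>0$ write $\lambda_i=t/(Sh_i)$. Call $t$ *$N$-feasible* if the agents can be partitioned into sets $A,B,U$ with

$$\sum_{i\in A}\lambda_i\le K,\qquad \sum_{i\in B}\big(e^{\lambda_i}-1\big)\le|U|,\qquad h_i\ge t/N\ \text{ for all }i\in U. \tag{1}$$

Let $\mathcal T_N(h)$ be the supremum of the $N$-feasible times.

Informally, the agents in $A$ supply too few samples and those in $U$ are too slow. The middle condition is new. An agent that runs at the speed of agent $i$, but stalls on an event of probability $1/S$, looks flawless with probability about $e^{-\lambda_i}$. Thus $e^{\lambda_i}-1$ spare agents suffice to imitate agent $i$ while hiding that event.

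**Theorem 4.1.** *Vetted NIGT is valid. For every profile $h$, it guarantees time*
$$O\Big(\big(\kappa T+\mathcal T_T(h)\big)\big(1+\Gamma/K\big)\Big),\qquad \Gamma=\ln n+\ln\ln\Big(3+\frac{\mathcal T_T(h)}{\kappa T}\Big).$$

When discussing tightness we assume $\Gamma=O(K)$, which allows $n$ to be exponential in $K$.

For comparison, define the harmonic-mean expression
$$\mathcal R_N(h)=\min_{m\in[n]}\Big(\frac1m\sum_{i\le m}\frac1{h_i}\Big)^{-1}\Big(N+\frac{KS}m\Big).$$
For small $\varepsilon$, the computation terms in the upper and lower bounds of TSR are $\mathcal R_T$ and $\mathcal R_K$.

**Proposition 4.2.**

1. *For every profile, $\frac12\mathcal R_N\le\mathcal T_N\le\mathcal R_{N+S\ln n}$.*
2. *If at least half of the agents are stragglers, then $\mathcal T_K\ge\frac14\min\{1,S/T\}\,\mathcal T_T$.*
3. *If $m$ agents have bound $h$ and the others are stragglers, then $\mathcal T_N=\Theta\big(h\,(N+S\ln\frac nm+\frac{KS}m)\big)$.*

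## 5 Lower Bounds

**Theorem 5.1.** *There is a universal $c>0$ such that every valid method that guarantees time $t$ for a profile $h$ has $t\ge c\,\mathcal T_K(h)$. The method may be randomized and may know the sorted list $h$.*

In the hard instance, a duration depends only on the agent and on the job's own seed. Theorems 4.1 and 5.1 and Proposition 4.2 give our main conclusion.

**Corollary 5.2.** *Let $\Gamma=O(K)$ and ignore the communication term $\kappa T$. The optimal guarantee of a valid method is $\Theta(\mathcal T_T(h))$ in each of the following cases:*

1. *$K=T$ and the profile is arbitrary. This includes smooth problems with no assumption on the Hessian.*
2. *$T=O(S)$, at least half of the agents are stragglers, and the other speeds are arbitrary.*

*In both cases, no valid method improves on $\mathcal R_T(h)$ by more than a constant factor.*

The condition $T=O(S)$ is natural in RL. TSR have $\sigma^2=r_{\max}^2M_g^2/(1-\gamma)^3$ and $L_g=r_{\max}(M_g^2+M_h)/(1-\gamma)^2$, where $M_g$ and $M_h$ bound the first two derivatives of $\log\pi_\theta$. With $\Delta\le2r_{\max}/(1-\gamma)$, we get $T/S\le2(1+M_h/M_g^2)$ for all $\varepsilon$ and $\gamma$.

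Theorem 5.1 uses both parts of Definition 2.2. The next result needs neither validity under other timings nor the black-box restriction.

**Theorem 5.3.** *Let $m$ agents have bound $h$ and let the others be stragglers, with $n\ge\max\{m^2,n_0\}$ for a universal $n_0$. Consider a method that knows the policy class, may run any policy, and observes each finished trajectory in full. Suppose it outputs by time $t$ a point with $\mathbb E|J'(\hat\theta)|\le\varepsilon$ under every timing that obeys this profile.*

1. *If it does so on all one-parameter MDPs satisfying Assumption 2.1, then $t=\Omega(hS\ln n)$.*
2. *Suppose it does so on all one-parameter MDPs with $\gamma=1/2$, rewards in $[0,1]$, and the first three derivatives of $\log\pi_\theta$ bounded by a suitable universal constant. Then $t=\Omega(h\varepsilon^{-1}\ln n)$ for $\varepsilon\le1/64$.*

Part 2 has a smaller power of $1/\varepsilon$, and we do not claim that it is tight. It shows that even under the full MDP assumptions of TSR, no time bound can be independent of the number of stragglers.

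## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, N. Le Roux. Reducing the variance in online optimization by transporting past gradients. *NeurIPS*, 2019.
- B. Awerbuch, Y. Azar, A. Fiat, T. Leighton. Making commitments in the face of uncertainty: how to pick a winner almost every time. *STOC*, 1996.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- T. Dahan, R. Reshef, S. Goldstein, K. Levy. Bringing order to asynchronous SGD. arXiv:2605.02043, 2026.
- I. Fatkhullin, A. Barakat, A. Kireeva, N. He. Stochastic policy gradient methods: improved sample complexity for Fisher-non-degenerate policies. *ICML*, 2023.
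- P. Glynn, P. Heidelberger. Analysis of parallel replicated simulations under a completion time constraint. *ACM TOMACS*, 1991.
- H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent. *ICML*, 2022.
- K. Mishchenko, F. Bach, M. Even, B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*, 2022.
- G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient. *Mach. Learn.*, 2024.
- I. Sokolov, A. Tyurin, P. Richtárik. Rennala NSGD. arXiv:2610.38773, 2026.
- Z. Tovmasyan, A. Maranjyan, P. Richtárik. Rennala MVR. arXiv:2605.08871, 2026.
- A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.
- A. Tyurin, A. Spiridonov, V. Rudenko. Asynchronous policy gradient aggregation for efficient distributed reinforcement learning. arXiv:2509.24305, 2025.
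- J. Yang et al. T1: Terminal agent reinforcement learning for long-horizon tasks. arXiv:2609.11042, 2026.

## A Useful Lemmas

**Lemma A.1.** *In an epoch, let $\mu_k=\mathbb E_\xi\, g(\tilde\theta_k,\xi)$. Put*
$$X=\frac1D\sum_{k=1}^D\Big\|d_k-\frac1k\sum_{l\le k}\mu_l\Big\|$$
*if the epoch completes, and $X=0$ otherwise. Under any timing, conditionally on the history before the epoch, $\mathbb EX\le\varepsilon/16$.*

*Proof.* Let $Y_{il}$ be the sum of $g(\tilde\theta_l,\xi)-\mu_l$ over all jobs that agent $i$ *starts* in step $l$, including a cancelled one. Set $Y_{il}=0$ if step $l$ is not executed. Let $Z_l=\sum_ia_iY_{il}$, and let $Z_l'$ be the part of this sum over the agents lost in step $l$.

Order the jobs by starting time. The decision to start a job precedes its seed, so the centered results are martingale differences. Quotas never increase within a phase, $a_i\le1$, and the initial value of $\sum_ia_ib_i$ is $V_0=M$. Therefore, given the history before step $l$,
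$$\mathbb EZ_l=0,\qquad\mathbb E\|Z_l\|^2\le\sigma^2M,\qquad\mathbb E\sum_ia_i\|Y_{il}\|^2\le\sigma^2M. \tag{2}$$

If the epoch completes, then $M=V_0\ge\dots\ge V_D\ge M/2$ and
$$\sum_{l\le k}(g_l-\mu_l)=\sum_{l\le k}\frac{Z_l}{V_{l-1}}+\sum_{l\le k}\Big(\frac1{V_l}-\frac1{V_{l-1}}\Big)Z_l-\sum_{l\le k}\frac{Z_l'}{V_l}.$$

The first sum, taken over executed steps, is a martingale whether or not the epoch completes. Its denominators are at least $M/2$, so its expected norm is at most $2\sigma\sqrt{k/M}$.

On completion, the second sum has norm at most $\max_{l\le k}\|Z_l\|/M$. By (2), it contributes at most $\sigma\sqrt{k/M}$.

An agent is lost at most once, and on completion the lost weights sum to at most $1$. By Cauchy–Schwarz, the third sum has norm at most $\frac2M(\sum_{l\le k}\sum_ia_i\|Y_{il}\|^2)^{1/2}$. It contributes at most $2\sigma\sqrt{k/M}$.

Hence $\mathbb EX\le\frac1D\sum_k5\sigma/\sqrt{kM}\le10\sigma/\sqrt{DM}\le\varepsilon/16$. ∎

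**Lemma A.2.** *Suppose the timing obeys $h$. Throughout a phase with $\tau\ge4C\,\mathcal T_T(h)/T$, we have $\sum_ib_i\ge M$, and at most $N_{\rm ab}$ epochs abort.*

*Proof.* Label the agents by their bounds. Let $t=2\mathcal T_T(h)$, which is not $T$-feasible. Let $[m]=\{i:h_i\le\tau\}$ and $U=[n]\setminus[m]$. Since $\tau\ge t/T$, the set $U$ satisfies the last condition in (1). In particular, $m\ge1$.

An agent $i\le m$ is never lost. Its quota always satisfies
$$b_i\ge Mc_i,\qquad c_i:=\min\{1,\tau/(Mh_i)\}.$$
If $c_1<1$, then $M\ge2$, so $MD\le2CS$ and
$$c_i=\frac{\tau}{Mh_i}\ge\frac{tD}{TSh_i}\ge\frac{\lambda_i}K\qquad(i\le m). \tag{3}$$

We claim that $\sum_{i\le m}c_i\ge1$. This is clear if $c_1=1$. Otherwise, a smaller sum would make $t$ feasible with $A=[m]$, by (3). It follows that $\sum_ib_i\ge M$ throughout the phase.

Let $k$ be the least index with $\sum_{i\le k}c_i\ge1$. Then $\phi(\min_{i\le k}w_i)\ge M$, so
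$$W\ge\min_{i\le k}w_i. \tag{4}$$

*Censored epochs.* The total trust of the agents with positive quota starts at $n$ and never increases. Indeed, a censored epoch removes agents of total trust at least $W\sum_{\rm lost}a_i>W$, and its update adds at most $W$.

At each such update, agent $i\le m$ gains at least $c_i\min\{w_i,W\}$. Using (4) and $c_1\ge\dots\ge c_m$, induction shows that after $r$ censored epochs
$$w_i\ge(1+c_{\max\{i,k\}})^r\qquad(i\le m).$$
Consequently,
$$\sum_{i=k}^m\big((1+c_i)^r-1\big)\le n-m=|U|. \tag{5}$$

If $c_1=1$, this gives $r\le\log_2n$. If $c_1<1$ and $r\ge2K$, then (3) gives $(1+c_i)^r\ge e^{rc_i/2}\ge e^{\lambda_i}$. By (3) and (5), $t$ would then be feasible with $A=[k-1]$ and $B=\{k,\dots,m\}$. Thus $r\le\max\{2K,\log_2n\}$ in all cases.

*Thin epochs.* Initially $W=n$, and always $W\ge1$. A completed epoch cannot increase $W$. A censored epoch at most doubles every $w_i$, so it at most doubles $W$. After a thin epoch, the new function $\phi$ satisfies $\phi(W/2)\le2\phi(W)<M$, so $W$ is at least halved.

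There are therefore at most $r+\log_2n$ thin epochs, and at most $2r+\log_2n\le N_{\rm ab}$ aborts. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 4.1

*Validity.* Let $q_e$ be the value of $q$ at the start of epoch $e$. A completed epoch raises $q$ by at most $q_e$, and an abort lowers it by $q_e/2$. Phase $j$ starts with $q\le j^{-2}$. Hence
$$\sum_eq_e\le3\sum_{e\text{ completed}}q_e+4.$$
The expectation of the sum on the right is the expected number of kept epochs, which is at most $P$. Thus $\mathbb E\sum_eq_e\le4P$. Since $q_e$ is fixed before epoch $e$, Lemma A.1 gives
$$\mathbb E\sum_{e\text{ kept}}X_e=\mathbb E\sum_eq_eX_e\le P\varepsilon/4. \tag{6}$$

Within an epoch, $\frac1k\sum_{l\le k}\tilde\theta_l=\theta_k$ and $\|\tilde\theta_l-\theta_k\|\le(k-1)\alpha$. If $D>1$, then $K=\sqrt{L_h}\Delta\varepsilon^{-3/2}$, and Taylor's formula gives
$$\Big\|\frac1k\sum_{l\le k}\nabla J(\tilde\theta_l)-\nabla J(\theta_k)\Big\|\le\frac{L_h}2\Big(\frac{\alpha T}K\Big)^2=\frac{\varepsilon}{128}.$$
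If $D=1$, the left side is zero.

The standard inequality for a normalized step (TSR, Lemma D.1) is
$$J(\theta_{k+1})-J(\theta_k)\ge\alpha\|\nabla J(\theta_k)\|-2\alpha\|d_k-\nabla J(\theta_k)\|-L_g\alpha^2/2.$$
Each kept epoch starts where the previous one ended, so these inequalities telescope. If the method stops, the average gradient norm over its $PD$ kept iterates is at most
$$\frac{\Delta}{\alpha PD}+\frac\varepsilon{16}+2\Big(\frac\varepsilon{128}+\frac\varepsilon{100}\Big)+\frac2P\sum_{e\text{ kept}}X_e.$$
The first term is at most $\varepsilon/4$. By (6), the last has expectation at most $\varepsilon/2$. The total is below $\varepsilon$.

*Time.* Phase $j$ contains at most $N_{\rm ab}+1$ aborts and at most $P$ completed epochs with $q=1$. Every other completed epoch doubles $q$, so there are at most $N_{\rm ab}+1+2\lceil\log_2j\rceil$ of them. An epoch takes at most $4\tau D$ seconds.

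Let $j^*$ be the first phase whose $\tau$ satisfies the condition of Lemma A.2. That phase can end only by returning. Summing the geometric series, the total time is
$$O\big(2^{j^*}\kappa D\,(K+\ln n+\ln j^*)\big).$$
It remains to substitute $D\le2T/K$ and $2^{j^*}\kappa=O(\kappa+\mathcal T_T/T)$. ∎

### B.2 Proof of Proposition 4.2

*Part 1.* In (1), every $i\in B$ has $e^{\lambda_i}\le n$. So every $i\notin A$ has $t/h_i\le N+S\ln n$. For every $m$ we get $t\sum_{i\le m}1/h_i\le KS+m(N+S\ln n)$, which is the upper bound.

For the lower bound, take $t=\mathcal R_N/2$, $B=\emptyset$ and $A=\{i:t/h_i>N\}$. Then
$$2\sum_{i\in A}t/h_i\le N|A|+KS\le\sum_{i\in A}t/h_i+KS,$$
so (1) holds.

*Part 2.* Let $t$ be $T$-feasible and put $c=\frac14\min\{1,S/T\}$. Let $U'$ be the set of stragglers, $A'=A\setminus U'$ and $B'=(B\cup U)\setminus U'$. By convexity, $\sum_B(e^{c\lambda_i}-1)\le c|U|\le n/4$. The at most $n/2$ agents of $U\setminus U'$ have $c\lambda_i\le1/4$, so they add at most $n/4$. Since $|U'|\ge n/2$, the time $ct$ is $K$-feasible.

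*Part 3.* Placing all $m$ fast agents in $U$, in $B$ or in $A$ gives the three terms as lower bounds. Conversely, any partition has a fast agent in $U$, or half of them in $A$, or half of them in $B$ and none in $U$. These cases give $t\le Nh$, $t\le2hKS/m$ and $t\le hS\ln(2n/m-1)\le2hS\ln(n/m)$, respectively. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 5.1

Fix a $K$-feasible $t$ with partition $A,B,U$. Suppose a valid method guarantees time $\delta t$, where $\delta$ is a small universal constant. We derive a contradiction.

**Step 1: the function.** We use the construction of Carmon et al. (2020, Sections 4 and 5). Let $\Psi(y)=\exp(1-(2y-1)^{-2})$ for $y>1/2$ and $\Psi(y)=0$ otherwise. Let $\Phi(y)=\sqrt e\int_{-\infty}^ye^{-z^2/2}dz$.

Given orthonormal vectors $v_1,\dots,v_Q$, put $\varrho=230\sqrt Q$, $y_0=1$ and $y_j=\langle v_j,x\rangle/\sqrt{1+\|x\|^2/\varrho^2}$. Define
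$$f_k(x)=\frac{\|x\|^2}{10}+\sum_{j=1}^{\min\{k,Q\}}\big[\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j)\big],\qquad f=f_Q.$$
We use the following facts from that paper:

- $f(0)-\inf f\le12Q$.
- The gradient and Hessian of $f$ are $\ell$-Lipschitz for a universal $\ell$.
- $\|\nabla f(x)\|>1/2$ whenever $|y_Q|<1/2$.
- $0\le\Psi\le e$, $|\Psi'|\le\sqrt{54/e}$, $0\le\Phi\le\sqrt{2\pi e}$ and $|\Phi'|\le\sqrt e$.

The last fact gives $\|\nabla f_{k+1}-\nabla f_k\|\le23$. Set
$$s=\max\{8\ell\varepsilon/L_g,\sqrt{8\ell\varepsilon/L_h}\},\qquad Q=\lfloor\Delta/(96\varepsilon s)\rfloor=\Omega(K),\qquad J(\theta)=-8\varepsilon sf(\theta/s).$$

At $x=\theta/s$, let $k$ be the largest index with $|y_k|\ge1/4$. Then $\nabla f(x)=\nabla f_{k+1}(x)$. Following the idea of Arjevani et al. (2023), draw $z\sim\mathrm{Bernoulli}(p)$ with $p=184^2/S\le1/2$, and return
$$g(\theta,z)=-8\varepsilon\Big[\nabla f_k(x)+\frac zp\big(\nabla f_{k+1}(x)-\nabla f_k(x)\big)\Big]. \tag{7}$$
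This problem satisfies Assumption 2.1 with no bias. Call a job *informative* if $z=1$.

**Step 2: the timing.** Move every $i\in B$ with $h_i\ge t/K$ into $U$, which preserves (1). Let $\nu=2\cdot184^2\delta$, and take $\delta$ small enough that $\nu\le1/100$. Split $B$ into $B_1=\{i\in B:\lambda_i\ge10\}$ and $B_0=B\setminus B_1$.

Every agent receives a *base time*:

- Each $i\in A\cup B$ has base time $h_i$.
- For each $i\in B_1$, a separate group of $\lceil20e^{\nu\lambda_i}\rceil\le\frac12(e^{\lambda_i}-1)$ agents from $U$ has base time $h_i$. By (1), these groups use at most half of $U$.
- The remaining $u\ge|U|/2$ agents of $U$ are *reserves*. Their base time is $\min_{i\in B_0}h_i$, or $t/K$ if $B_0$ is empty.

Informative jobs on $B\cup U$ last $t/K$. All other jobs last the base time of their agent. Thus no job on $B\cup U$ lasts longer than $t/K$.

**Step 3: the method usually stops by time $\delta t$.** For a permutation $\chi$, let $E_\chi$ be the event that, up to time $\delta t$, no job of any agent $i$ is unfinished at age $h_{\chi(i)}$.

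Truncating the durations of agent $i$ at $h_{\chi(i)}$ produces a timing that obeys $h$. On $E_\chi$, the original and truncated runs coincide up to time $\delta t$. So the method almost surely stops by time $\delta t$ on $\bigcup_\chi E_\chi$. We now show that this union is likely.

A job cancelled before its base time reveals nothing. We may therefore give each agent an independent Bernoulli sequence and consume one entry whenever one of its jobs reaches the base time. Call an agent with base time $b$ *clean* if its first $\lfloor\delta t/b\rfloor$ entries are zero. These events are independent. An agent with base time $h_i$ is clean with probability at least
$$(1-p)^{\delta t/h_i}\ge e^{-\nu\lambda_i}.$$

Order $B_1$ by increasing $h_i$, and let $X_l$ count the clean agents in the $l$-th group. Then $\mathbb Ee^{-X_l}\le e^{-20(1-1/e)}\le e^{-12}$, so
$$\Pr[\exists l:\ X_1+\dots+X_l<l]\le\sum_{l\ge1}e^{-11l}<0.01.$$
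Outside this event, we can greedily match each $i\in B_1$ to a distinct clean agent with base time at most $h_i$.

If $B_0\ne\emptyset$, then $u\ge1$. The expected number of unclean agents among $B_0$ and the reserves is at most
$$\nu\Big(\sum_{i\in B_0}\lambda_i+10u\Big)\le12\nu u.$$
With probability at least $0.88$, there are at most $u$ of them. Each unclean member of $B_0$ can then be replaced by a distinct clean reserve.

Give the bounds of $B$ to the matched clean agents. Give the bounds of $U$ to the other agents of $B\cup U$, and leave $A$ unchanged. The resulting permutation satisfies $E_\chi$. Hence the method stops by time $\delta t$ with probability at least $0.87$.

**Step 4: its output is usually not stationary.** Let the *level* at a given moment be the largest number of finished informative jobs that ran in pairwise non-overlapping intervals.

By time $\delta t$, such a collection contains at most $\delta K$ jobs from $B\cup U$. The expected number of informative jobs finished on $A$ is at most $p\sum_A\delta t/h_i\le\nu K/2$. So with probability at least $0.95$, the level stays at most $(\delta+10\nu)K$. This is less than $Q$ when $\delta$ is small.

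Split the coordinates into $Q$ blocks of size $d'$. Draw $v_j$ with independent entries $\pm1/\sqrt{d'}$ on block $j$ and zeros elsewhere. Consider an auxiliary run in which a job started at level $l$ uses (7) with $k$ chosen only among the indices at most $l$. While the level of this run is below $j$, its observations do not depend on $v_j$.

Stop the auxiliary run when the level reaches $j$, when the method returns, or at time $\delta t$, whichever comes first. Collect the queries that have finished or are still running, together with the output if it was issued below level $j$. This set is independent of $v_j$, and its size is at most $1+n+n\delta t/\min\{h_1,t/K\}$.

For each of its points, Hoeffding's inequality gives
$$\Pr[|y_j|\ge1/4]\le2e^{-d'/(32\varrho^2)}.$$
Choose $d'$ so large that, with probability at least $0.95$, none of these events occurs for any $j$. Then every finished job uses the same $k$ as in (7), so the auxiliary and true runs agree up to time $\delta t$. Moreover, an output issued below level $Q$ has $|y_Q|<1/4$.

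Together with Step 3, the method stops with $\|\nabla J(\hat\theta)\|>4\varepsilon$ with probability at least $0.77$. Validity therefore fails for some fixed $v_1,\dots,v_Q$. Taking the supremum over feasible $t$ completes the proof. ∎

### C.2 Proof of Theorem 5.3

**The two MDPs.** Let $\gamma=1/2$. Regardless of the action, the first transition leads to a state $\omega\in\{0,1,2\}$. Its probabilities $(P_0,P_1,P_2)$ are $(1-p,\frac{3p}4,\frac p4)$ in one MDP and $(1-p,\frac p4,\frac{3p}4)$ in the other. All the computation time is spent on this transition.

There are two actions. In states $1$ and $2$, action $1$ pays $64\varepsilon s/p$. All other rewards are zero, and the episode ends after its second action. Set
$$\pi_\theta(1\mid1)=\tfrac12+\tfrac14\sin(\theta/s),\qquad\pi_\theta(1\mid2)=\tfrac12+\tfrac14\cos(\theta/s),$$
and let the policy be uniform elsewhere. With $x=\theta/s$, the two derivatives are
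$$J_+'=2\varepsilon(3\cos x-\sin x),\qquad J_-'=2\varepsilon(\cos x-3\sin x).$$
Hence
$$|J_\pm'|\le7\varepsilon,\qquad|J_+'|+|J_-'|\ge4\varepsilon. \tag{8}$$

The stochastic policy gradient has second moment at most $1024\varepsilon^2/p$. For Part 1, take $p=1024/S$ and $s=\max\{7\varepsilon/L_g,\sqrt{7\varepsilon/L_h}\}$. Assumption 2.1 holds because $14\varepsilon s\le\Delta$ for large $K$. For Part 2, take $p=64\varepsilon$ and $s=1$. In both cases it suffices to prove $t=\Omega(hp^{-1}\ln n)$.

**The timing.** Before the run, mark each agent *reliable* independently with probability $n^{-1/3}$. For $n\ge\max\{m^2,n_0\}$, at least $m$ agents are reliable with probability at least $0.95$.

Every job of a reliable agent lasts $h$. A job of any other agent either lasts $h$ or never finishes. Each agent carries a number $\rho$, initially $n^{-1/3}$. An unreliable agent always finishes a job with $\omega=0$. While $\rho\le1/3$, it finishes a job with $\omega\in\{1,2\}$ with probability
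$$\frac{p/(4P_\omega)-\rho}{1-\rho}\in[0,1].$$
Once $\rho>1/3$, it finishes every job.

When an agent shows $\omega\in\{1,2\}$, multiply its $\rho$ by $4P_\omega/p\le3$. When it is seen to stall, set $\rho=0$. By Bayes' rule, as long as all values of $\rho$ have stayed at most $1/3$, the marks are conditionally independent given the observations, and $\rho$ is the posterior probability of being reliable.

During this period, a job that reaches age $h$ shows $0$, shows $1$, shows $2$ or stalls with probabilities
$$1-p,\qquad p/4,\qquad p/4,\qquad p/2. \tag{9}$$
This law is the same in both MDPs. So is the law of the rest of the trajectory given $\omega$.

**Indistinguishability.** Let $k=\lfloor\frac13\log_3n\rfloor\ge1$. The observations follow (9) until some agent has shown $k$ outcomes in $\{1,2\}$. Suppose $t\le10^{-4}hk/p$. Under (9), the probability that this happens by time $t$ is at most
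$$n\Big(\frac{etp}{2hk}\Big)^k\le27^{k+1}\big(1.36\cdot10^{-4}\big)^k<0.1.$$

The two output distributions therefore share a common part of mass at least $0.9$. By (8),
$$\mathbb E_+|J_+'(\hat\theta)|+\mathbb E_-|J_-'(\hat\theta)|\ge3.6\varepsilon.$$

On the other hand, conditionally on any reliable set of size at least $m$, the timing obeys the profile. The assumed guarantee and (8) bound the same sum by $2\varepsilon+2\cdot0.05\cdot7\varepsilon=2.7\varepsilon$. This contradiction gives $t>10^{-4}hk/p$. ∎
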